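\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Gaussian autoregression with dependent innovations outside the unit circle. Chaotic variances and a feasible estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the DIG-AR(1) process of Gobbi and Mulinacci without the restriction $|\phi|<1$. We find its stability region and show that, on a set of parameters of positive measure, the variance is chaotic although the process is geometrically $\beta$-mixing. We then prove that $\phi$ is identified from one path if and only if the standard deviations have infinite quadratic variation. When they oscillate persistently, minimizing the fourth cumulant of the residuals gives a feasible, $\sqrt T$-asymptotically normal estimator. With the initial variance counted as a parameter, and up to null sets, $\phi$ can be estimated consistently exactly where the variance has no finite limit.
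\end{abstract}

\section{Introduction}

In this paper we study the recursion $Y_t=\phi Y_{t-1}+\xi_t$ when each innovation is $N(0,\sigma^2)$ and is tied to $Y_{t-1}$ by a gaussian copula with a fixed parameter $\rho$. This is the DIG-AR(1) process of Gobbi and Mulinacci (2017), a member of the C-convolution family of Cherubini et al. (2011, 2016).

For $|\phi|<1$ the standard deviation $V_t$ of $Y_t$ converges (Cherubini et al., 2016). Gobbi and Mulinacci (2017) show that ordinary least squares (OLS) is then inconsistent, and they construct a $\sqrt T$-asymptotically normal correction. It is infeasible because it involves $\rho$, $\sigma$ and the whole sequence $(V_t)_t$. For $\phi=1$ and $\rho<0$ the sequence still converges, and the process is studied in Gobbi and Mulinacci (2020). We know of no work on this model with $|\phi|>1$.

We ask for which parameters $\phi$ can be recovered from the data alone. The answer depends on the dynamics of $V_t$, which is the orbit of a unimodal map. Dependence of the right sign keeps this orbit bounded even if $|\phi|>1$. Stronger dependence makes it oscillate, periodically or chaotically (Theorem \ref{chaos}). Among processes of bounded variance, it is the oscillation that identifies $\phi$ (Theorem \ref{ident}). A chaotic orbit is exponentially sensitive to the parameters, so we do not try to reconstruct it. Our estimator minimizes a quartic polynomial computed from the data, and one proof of asymptotic normality covers the periodic and the chaotic case (Theorem \ref{clt}). Theorem \ref{dich} gives the resulting dichotomy.

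Several ingredients come from other fields. That changing variances can remove endogeneity is the idea of Rigobon (2003) and, under a constant correlation, of Klein and Vella (2010). Lewis (2021) treats unobserved volatility paths. In those papers heteroskedasticity is an assumption, whereas here a model with constant parameters produces it. Kurtosis criteria are classical in the deconvolution of non-gaussian signals (Shalvi and Weinstein, 1990). From one-dimensional dynamics we use a theorem of Avila and Moreira (2003), which builds on Avila et al. (2003), and the version of Jakobson's theorem due to Gao and Shen (2014).

Section \ref{sec2} sets up the model. Section \ref{sec3} describes the dynamics of the variance and the mixing properties. Identification and estimation are treated in Section \ref{sec4}, and Section \ref{sec5} states what remains open.

\section{The model}\label{sec2}

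We allow any real $\phi$ and any initial variance. The model of Gobbi and Mulinacci has $V_0=0$.

\begin{definition}
Let $\theta=(\phi,\rho,\sigma,V_0)\in\Theta=\mathbb R\times(-1,1)\times(0,\infty)\times[0,\infty)$. The DIG-AR(1) process with parameter $\theta$ is the Markov process $Y_t=\phi Y_{t-1}+\xi_t$ such that $Y_0\sim N(0,V_0^2)$, $\xi_t\sim N(0,\sigma^2)$, and $(Y_{t-1},\xi_t)$ has the gaussian copula with parameter $\rho$ for all $t\ge1$. The law of $(Y_t)_{t\ge1}$ is denoted by $P_\theta$.
\end{definition}

Put $\omega=\sigma\sqrt{1-\rho^2}$. The process is centered and gaussian, with
\begin{equation}\label{F}
V_{t+1}=F(V_t),\quad F(V)=\sqrt{(\phi V+\rho\sigma)^2+\omega^2},\quad \E[Y_tY_{t+1}]=\phi V_t^2+\rho\sigma V_t .
\end{equation}
For $t\ge1$ we have $V_t\ge\omega$ and
\begin{equation}\label{reg}
Y_{t+1}=a_tY_t+\omega Z_{t+1},\qquad a_t=\phi+\rho\sigma/V_t,
\end{equation}
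where $Z_2,Z_3,\dots$ are i.i.d. $N(0,1)$ and independent of $Y_1$.

In the variable $x_t=(\phi V_t+\rho\sigma)/\omega$ the recursion becomes
\begin{equation}\label{g}
x_{t+1}=g(x_t),\qquad g(x)=\phi\sqrt{1+x^2}-c,\qquad c=-\frac{\rho}{\sqrt{1-\rho^2}},
\end{equation}
and $V_0=0$ corresponds to $x_0=-c$. For $\phi>0$ the map $g$ is even, convex and analytic, with a non-degenerate minimum at $0$. Its Schwarzian derivative is negative:
$$\frac{g'''}{g'}-\frac32\Big(\frac{g''}{g'}\Big)^2=-\frac{3(2x^2+1)}{2x^2(1+x^2)^2}.$$
Powers of maps denote iterates. The process $(-1)^tY_t$ has parameter $(-\phi,-\rho,\sigma,V_0)$ and the same variances, so we take $\phi\ge0$ whenever we discuss $(V_t)_t$ or $g$.

\section{Variance dynamics and mixing properties}\label{sec3}

For $\phi>1$ define the thresholds $c_1<c_2<c_3$ by
$$c_1=\sqrt{\phi^2-1},\qquad c_2=\frac{\phi^2+1}{\sqrt{\phi^2-1}},\qquad c_3=\begin{cases}\phi^3/(\phi^2-4),&\phi>2,\\ +\infty,&\phi\le2.\end{cases}$$
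The strictly convex function $g(x)-x$ has its minimum $c_1-c$ at $x=1/c_1$. Hence for $c\ge c_1$ the map $g$ has fixed points $p\le1/c_1\le q$. We also set
$$\mathcal O=\Big\{(\phi,\rho):\ \phi\rho<0,\quad 1<|\phi|<2|\rho|,\quad \rho^2>\frac{(\phi^2+1)^2}{\phi^4+3\phi^2}\Big\}.$$
The last inequality says that $|c|>c_2$, and it forces $|\rho|>2\sqrt2/3$.

\begin{proposition}\label{phase}
Let $\phi\ge0$.
\begin{itemize}
\item[(i)] $V_t$ converges if $\phi<1$, or if $\phi=1$ and $\rho<0$. It tends to infinity if $\phi=1$ and $\rho\ge0$, or if $\phi>1$ and $c<c_1$, or if $\phi>1$, $c\ge c_1$ and $|x_0|>q$.
\item[(ii)] Let $\phi>1$, $c\ge c_1$ and $|x_0|\le q$. If $c\le c_2$, then $V_t$ converges. If $c_2<c\le c_3$, it is bounded, and it converges only if it is eventually constant. If $c>c_3$, it tends to infinity for almost every $x_0$.
\item[(iii)] Let $V_0=0$ and $\phi>1$. Then $V_t$ is bounded if and only if $\rho<0$ and
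$$\phi\le\begin{cases}(1-\rho^2)^{-1/2},&|\rho|\le1/\sqrt2,\\ 2|\rho|,&|\rho|>1/\sqrt2.\end{cases}$$
For almost every $(\phi,\rho)\in\mathcal O$ it is neither convergent nor eventually periodic.
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $\phi<1$ the map $F$ is a contraction. For $\phi=1$ and $\rho<0$ it satisfies $|F'|<1$ and fixes $-\sigma/(2\rho)$. For $\phi=1$ and $\rho\ge0$ we have $V_{t+1}^2\ge V_t^2+\sigma^2$. In the last two cases $g(x)>x$ for all $x\ge x_1$, so $x_t\to\infty$.

(ii) Since $g([-q,q])=[\phi-c,q]$, the interval $[-q,q]$ is invariant if and only if $c-\phi\le q$. This holds when $c\le\phi$. When $c>\phi$ we have $p<0$, so it is equivalent to $g(c-\phi)\le c-\phi$. After squaring, this reads $c(\phi^2-4)\le\phi^3$. Thus invariance holds exactly for $c\le c_3$.

If $\{x,x'\}$ is a 2-cycle, then $(x'+c)^2=\phi^2(1+x^2)$ and $(x+c)^2=\phi^2(1+x'^2)$. Subtracting and adding these equations gives
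$$x+x'=-\frac{2c}{1+\phi^2},\qquad \Big(\frac{x-x'}2\Big)^2=\frac{\phi^2(c^2-c_2^2)}{(1+\phi^2)^2}.$$
For later use, the corresponding 2-cycle $\{V,V'\}$ of $F$ satisfies
\begin{equation}\label{two}
V+V'=-\frac{2\rho\sigma\phi}{1+\phi^2}.
\end{equation}
So there is no 2-cycle for $c\le c_2$, and all orbits of a continuous self-map of a compact interval without 2-cycles converge (Coppel, 1955).

For $c>c_2$ we have $p<-1/c_1$, hence $g'(p)<-1$ and $g'(q)>1$. An orbit can converge to a repelling fixed point only by landing on it.

For $c>c_3$ choose $q<q'<c-\phi$. The two inverse branches of $g$ map $(-q',q')$ onto disjoint, relatively compact subintervals. As the Schwarzian is negative, they contract the hyperbolic metric of $(-q',q')$ uniformly. The points with bounded orbit therefore form a hyperbolic Cantor repeller of a smooth map, which is Lebesgue null (de Melo and van Strien, 1993, Chapters III and IV).

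(iii) By (i), boundedness requires $c_1\le c\le q$. This is also sufficient, since it makes $[-q,q]$ invariant. The inequality $c\ge c_1$ means $\rho<0$ and $\phi\le(1-\rho^2)^{-1/2}$. Given this, $c\le q$ holds if and only if $c\le1/c_1$ or $g(c)\le c$, and the latter means $\phi\le2|\rho|$. If $|\rho|\le1/\sqrt2$, then $c_1\le c\le1$, so $c\le 1/c_1$. If $|\rho|>1/\sqrt2$, then $c\le1/c_1$ implies $\phi<\sqrt2<2|\rho|$. Since $2|\rho|\le(1-\rho^2)^{-1/2}$, the criterion follows.

For $m<n$ the function $x_n-x_m$ is analytic on the connected set $\{\phi>1,\ c>c_1\}$. It is positive for $\phi>2$, where the orbit increases to infinity. Its zero set is therefore null, and (ii) completes the proof.
\end{proof}

For example, if $\phi=\sqrt2$, $\rho=-0.96$ and $\sigma=1$, then $F$ has an attracting 2-cycle close to $\{0.30,0.61\}$. The condition $|\phi|\le(1-\rho^2)^{-1/2}$ says that $\log|\phi|$ is at most the mutual information of the copula. This bound is familiar in control theory (Braslavsky et al., 2007).

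We say that the variance \emph{oscillates persistently} if
\begin{equation}\tag{P}
\sup_tV_t<\infty\qquad\text{and}\qquad\liminf_{T\to\infty}\frac1T\sum_{t=1}^T(V_{t+1}-V_t)^2>0 .
\end{equation}
By Proposition \ref{phase}, (P) implies $|\phi|>1$ and $\phi\rho<0$.

\begin{proposition}\label{pers}
Let $\phi>1$.
\begin{itemize}
\item[(i)] For almost every $c\in(c_2,c_3)$, (P) holds for almost every $x_0\in[-q,q]$.
\item[(ii)] Let $c>c_2$ and $g^2(0)<-p$. Then (P) holds for every $x_0\in(-q,q)$ whose orbit avoids $p$. The inequality $g^2(0)<-p$ is automatic when $\phi\le\sqrt2$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) We use Theorem A and Section 3.2 of Avila and Moreira (2003). Consider an analytic family of even unimodal maps of $[-1,1]$, with a repelling fixed point at $-1$, a non-degenerate critical point and negative Schwarzian. Suppose that some member has a hyperbolic attracting cycle. Then, for almost every member, almost every orbit is attracted by such a cycle or equidistributes with respect to an absolutely continuous measure.

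The maps $x\mapsto-g(qx)/q$, with $c\in(c_1,c_3)$, form such a family, because $p$ is attracting for $c<c_2$. For $c>c_2$ both fixed points are repelling, so in either case the limit measure $\mu$ does not charge them. Hence $T^{-1}\sum_{t\le T}(x_{t+1}-x_t)^2\to\int(g(x)-x)^2d\mu>0$.

(ii) Here $g(0)<p<0<-p<q$. Put $J=(p,-p)$ and $K=[g(0),g^2(0)]$. We have $g^2(0)\in J$ and $g(J)=[g(0),p)\subset K$. By convexity, $g(K)\subset K$.

If $-p<|x|<q$, then $p<g(x)<|x|$. An orbit avoiding $p$ and $J$ would therefore decrease to a fixed point in $[-p,q)$, and there is none. So the orbit enters $J$ and afterwards stays in $K$.

The point $p$ is repelling and has no other preimage in $K$. Thus there is $\delta>0$ such that $|g(x)-p|\ge\min(|x-p|,\delta)$ on $K$. The orbit stays away from both fixed points, so $|x_{t+1}-x_t|$ is bounded below.

Finally, $|g'|<\phi$ gives $g^2(0)-p<\phi^2|p|$, which proves the last claim.
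\end{proof}

Results about almost every initial point say nothing about the particular value $V_0=0$. To show that its orbit can be chaotic, we turn it into a critical orbit of an auxiliary map.

\begin{theorem}\label{chaos}
Let $V_0=0$. On a subset of $\mathcal O$ of positive Lebesgue measure, (P) holds, $(V_t)_t$ converges to no cycle,
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\log|F'(V_t)|>0,$$
and the gradient of $V_t$ with respect to $(\phi,\rho)$ grows exponentially.
\end{theorem}

\begin{proof}
We use the Main Theorem of Gao and Shen (2014). Let $f_s$ be a smooth family of self-maps of a compact interval. Suppose that $f_0$ has no attracting or neutral cycle and that its critical points are interior and non-degenerate. Suppose also that, at $s=0$, every critical point $\gamma$ satisfies
\begin{equation}\label{NV}
\sum_{j\ge0}\frac1{|(f_s^j)'(f_s(\gamma))|}<\infty,\qquad\sum_{j\ge0}\frac{(\partial_sf_s)(f_s^j(\gamma))}{(f_s^j)'(f_s(\gamma))}\ne0 .
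\end{equation}
Then $0$ is a density point of the set of $s$ for which every critical point satisfies (\ref{NV}) and $\liminf_n n^{-1}\log|(f_s^n)'(f_s(\gamma))|>0$.

\emph{Step 1: a starting parameter.} With $\varepsilon=1/c$ and $y=x/c$, the map $g$ becomes
$$h(y)=\phi\sqrt{y^2+\varepsilon^2}-1,\qquad y_0=-1 .$$
Let $\alpha=(\phi,\varepsilon)$ be close to $\alpha_0=(\sqrt2,0)$. For $\varepsilon=0$, $h$ is a tent map. It has the repelling fixed point $\bar y=-1/(1+\phi)$ and a repelling 2-cycle through $z=(\phi-1)/(1+\phi^2)$. Both avoid $0$, so they continue analytically in $\alpha$.

The inverse branch $\psi(y)=-\sqrt{(y+1)^2/\phi^2-\varepsilon^2}$ equals $-(y+1)/\sqrt2$ at $\alpha_0$. For complex $\alpha$ near $\alpha_0$ it is thus a uniform contraction of the disc $|y-(1-\sqrt2)|\le0.3$, which contains $-z$ and not $0$. Hence $w_k=\psi^{2k}(-z)$ tends to $\bar y$ uniformly near $\alpha_0$, together with its derivatives in $\alpha$. For real $\alpha$ we have $w_k>\bar y$, and the orbit of $w_k$ lands on the 2-cycle. Put
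$$G=h(\phi\varepsilon-1)+\bar y,\qquad H=h^2(-1)-\bar y,\qquad H_k=h^2(-1)-w_k .$$
For $\varepsilon=0$ we find $G=(\phi^2-2)/(1+\phi)$ and $H=\phi G$. So, in a fixed small neighborhood of $\alpha_0$, we have $\partial_\phi G>0$ and $\partial_\phi H_k>0$ for all large $k$. In this neighborhood $G$ vanishes on an arc $\alpha(\varepsilon)$, $0\le\varepsilon\le\varepsilon_0$, starting at $\alpha_0$.

On this arc, for $\varepsilon>0$, we have $h(-1)>h(\phi\varepsilon-1)=-\bar y>0$, whence $H>0$. For large $k$ it follows that $H_k(\alpha_0)<0<H_k(\alpha(\varepsilon_0))$. We obtain a point $\alpha_*=(\phi_*,\varepsilon_*)$, with $\varepsilon_*>0$, at which $G=H_k=0$. If the neighborhood is small, $\alpha_*$ corresponds to a point of $\mathcal O$.

At $\alpha_*$ the orbit of $0$ lands on $\bar y$ and the orbit of $-1$ lands on the 2-cycle. Neither visits $0$ at a positive time. By Singer (1978), an attracting or neutral cycle would attract the critical point, so there is none.

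\emph{Step 2: the auxiliary map.} Let $\delta=\varepsilon_*/2$ and $I=[-1-\delta,1]$. Choose a smooth $\chi:I\to[-1,1]$ which is the identity on $[-1+\delta,1]$ and whose only critical point is a non-degenerate minimum $\chi(-1)=-1$. For $\alpha$ near $\alpha_*$, the map $f=h\circ\chi$ sends $I$ into $(-1+\delta,1)$, where it coincides with $h$. Its critical points are $0$ and $-1$. They are non-degenerate and have the same orbits under $f$ as under $h$.

Let $f_s$ correspond to $\alpha_*+se$, where $e$ is a direction close to $(-1,0)$. The first condition in (\ref{NV}) holds at $s=0$ by Step 1. For the second, let $u_j(s)$, $j\ge1$, be the continuation of the eventually periodic orbit $f_0^j(\gamma)$, so that $u_{j+1}=f_s(u_j)$. Differentiating this relation, and using that the $u_j'(0)$ are bounded, we see that the second sum in (\ref{NV}) equals
$$\frac{d}{ds}\big(f_s(\gamma)-u_1\big)=\frac1{h'(u_1)}\,\frac{d}{ds}\big(f_s^2(\gamma)-u_2\big)\qquad\text{at }s=0 .$$
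The last bracket is $G$ for $\gamma=0$ and $H_k$ for $\gamma=-1$. Its derivative is therefore not zero.

\emph{Step 3: conclusion.} The theorem of Gao and Shen applies to every such $e$. It gives a set of small $s>0$, of positive length, on which $(h^n)'(y_1)$ grows exponentially. The same is true of $dy_{n+1}/ds$, which is $(h^n)'(y_1)$ times a partial sum of the second series in (\ref{NV}). Since $V_t=-\rho\sigma(y_t+1)/\phi$ and $F'(V_t)=h'(y_t)$, these are the two growth statements. Moreover $G<0$ for small $s>0$, that is, $g^2(0)<-p$. Integrating in polar coordinates, we get all this on a set of positive area.

Remove the null set on which the orbit is eventually periodic. Then (P) holds by Proposition \ref{pers}(ii). A limit cycle would be repelling, so the orbit would have to land on it, and this has been excluded.
\end{proof}

However irregular the variance is, the process itself has short memory.

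\begin{proposition}\label{mix}
Suppose that $M=\sup_{t\ge1}V_t<\infty$, and put $\lambda=\sqrt{1-\omega^2/M^2}$. Then $|\operatorname{corr}(Y_t,Y_{t+k})|\le\lambda^k$ for $t\ge1$, and $(Y_t)_{t\ge1}$ is $\beta$-mixing with $\beta_k\le\frac12\sqrt{-\log(1-\lambda^{2k})}$.
\end{proposition}

\begin{proof}
By (\ref{reg}), $\operatorname{corr}(Y_t,Y_{t+1})^2=1-\omega^2/V_{t+1}^2$, and correlations multiply along the chain. By the Markov property, $\beta_k$ is the supremum over $t$ of the total variation distance between the law of $(Y_t,Y_{t+k})$ and the product of its marginals. Pinsker's inequality gives the bound.
\end{proof}

\section{A feasible estimator of the autoregressive parameter}\label{sec4}

We say that $\phi$ is \emph{identified} at $\theta$ if $P_\theta$ and $P_{\theta'}$ are mutually singular whenever $\phi'\ne\phi$. Let $Q_{\tau,\omega}$ be the law of the stationary gaussian AR(1) process with coefficient $\tau$ and independent $N(0,\omega^2)$ innovations.

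\begin{theorem}\label{ident}
For every $\theta\in\Theta$, $\phi$ is identified at $\theta$ if and only if
$$\sum_t(V_{t+1}-V_t)^2=\infty .$$
If the sum is finite, then $V_t$ has a limit $\bar V$, and $P_\theta$ is equivalent to $Q_{\bar\tau,\omega}$ with $\bar\tau=\phi+\rho\sigma/\bar V$. In that case, for every $\phi'\in(-1,1)$, some $\theta'=(\phi',\rho',\sigma',V_0)$ gives a law equivalent to $P_\theta$.
\end{theorem}

\begin{proof}
We use the Feldman--H\'ajek theorem (Ibragimov and Rozanov, 1978, Chapter III). Two centered gaussian laws $P,P'$ are equivalent or singular. If they are equivalent, then $\E'[XX']=\E[X\,(I+A)X']$ on the linear span of the $Y_t$ in $L^2(P)$, where $A$ is Hilbert--Schmidt and $I+A$ is invertible.

Suppose first that $V_t$ is unbounded. By Proposition \ref{phase}(i), it tends to infinity. If $|\phi|>1$, then $V_{t+1}/V_t\to|\phi|$. If $|\phi|=1$, then either $V_{t+1}-V_t\ge|\rho|\sigma>0$ or $V_t^2=V_0^2+t\sigma^2$. In all cases the sum diverges. Also $Y_{t+1}/Y_t=\phi+\xi_{t+1}/Y_t\to\phi$ in probability. Under an equivalent law $P_{\theta'}$ we have $V_t'\to\infty$ as well, so $\phi'=\phi$.

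Suppose next that $V_t$ is bounded, that the sum diverges, and that $P_{\theta'}$ is equivalent to $P_\theta$. By Proposition \ref{mix}, the covariance matrix of $(Y_t)_t$ is bounded on $\ell^2$. Hence $\sum_t\|AY_t\|^2<\infty$. The sequences $V_t'^2-V_t^2$ and $\E'[Y_tY_{t+1}]-\E[Y_tY_{t+1}]$ are therefore in $\ell^2$. By (\ref{F}) and $\omega\le V_t\le M$, so is
$$(\phi'-\phi)V_t+\rho'\sigma'-\rho\sigma .$$
Taking differences in $t$ gives $\phi'=\phi$.

Suppose finally that the sum is finite. Then $V_t$ is bounded, and its limit points form an interval of fixed points of $F$. There are at most two fixed points, so $V_t\to\bar V$. If $F'(\bar V)\ne1$, then eventually $|V_t-\bar V|\le C|V_{t+1}-V_t|$. If $F'(\bar V)=1$, then $F''>0$ gives eventually $(V_t-\bar V)^2\le C(V_{t+1}-V_t)$. In both cases $V_t-\bar V$ is in $\ell^2$, and so is $a_t-\bar\tau$.

The fixed point equation reads $\bar V^2=\bar\tau^2\bar V^2+\omega^2$, so $|\bar\tau|<1$. By (\ref{reg}), the relative entropy of $P_\theta$ with respect to $Q_{\bar\tau,\omega}$ is a finite term for $Y_1$ plus $\sum_t(a_t-\bar\tau)^2V_t^2/(2\omega^2)$. It is finite, so the two laws are equivalent.

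Given $\phi'\in(-1,1)$, define $\rho'$ and $\sigma'$ by
\begin{equation}\label{Psi}
\rho'\sigma'=\frac{(\bar\tau-\phi')\,\omega}{\sqrt{1-\bar\tau^2}},\qquad\sigma'^2=\omega^2+(\rho'\sigma')^2 .
\end{equation}
The corresponding map $F$ is a contraction with the same $\bar V$, $\bar\tau$ and $\omega$. Thus $P_{\theta'}$ is also equivalent to $Q_{\bar\tau,\omega}$.
\end{proof}

We turn to estimation from a sample $Y_1,\dots,Y_{T+1}$, and write $\av{u_t}=T^{-1}\sum_{t=1}^Tu_t$.

\begin{lemma}\label{cum}
Let $(V_t)_t$ be bounded. Let $W_t$ be a polynomial in $(Y_t,Y_{t+1})$ whose degree and coefficients are bounded uniformly in $t$ and $T$. Then each cumulant of order $k\ge2$ of $\sum_{t\le T}W_t$ is $O(T)$, and $\Var\sum_{t\le T}W_tW_{t+j}=O(T)$ uniformly in $j\ge0$. In particular, $\av{W_t-\E W_t}$ is $O_P(T^{-1/2})$ and tends to $0$ almost surely.
\end{lemma}

\begin{proof}
By the diagram formula (Janson, 1997), the joint cumulant of $W_{t_1},\dots,W_{t_k}$ is a bounded combination of products of covariances along connected graphs. By Proposition \ref{mix} it is $O(\lambda^{\max t_i-\min t_i})$, and summation gives the first claim. Likewise, the covariance of $W_sW_{s+j}$ and $W_tW_{t+j}$ is $O(\lambda^{|s-t|}+\lambda^{|s-t+j|}+\lambda^{|s-t-j|})$. Finally, the fourth moment of $\av{W_t-\E W_t}$ is $O(T^{-2})$, and the Borel--Cantelli lemma applies.
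\end{proof}

It follows that the OLS estimator $\hat\phi_T$ satisfies $\limsup|\hat\phi_T|\le\lambda<1$ almost surely whenever the variance is bounded. So it does not even reveal that $|\phi|>1$.

Consider instead the residuals $e_t(b)=Y_{t+1}-bY_t$. They are gaussian, and for $b=\phi$ they all have the same variance. For other $b$ their variance moves with $V_t$, so the pooled residuals have excess kurtosis. We therefore define
\begin{equation}\label{est}
K_T(b)=\av{e_t(b)^4}-3\av{e_t(b)^2}^2,\qquad\check\phi_T=\operatorname*{arg\,min}_{|b|\ge1}K_T(b).
\end{equation}
We take the smallest minimizer, and set $\check\phi_T=1$ if there is none. For the standard error, put $\check e_t=e_t(\check\phi_T)$, $\check\sigma^2=\av{\check e_t^2}$, $\check m=\av{\check e_tY_t}$ and
$$\check W_t=(\check e_t^3-3\check\sigma^2\check e_t)Y_t-3\check m(\check e_t^2-\check\sigma^2),\qquad
\check s_T=\frac{4}{K_T''(\check\phi_T)}\Big|\frac1T\sum_{|s-t|\le T^{1/4}}\check W_s\check W_t\Big|^{1/2}.$$

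\begin{theorem}\label{clt}
If (P) holds, then $\check\phi_T\to\phi$ almost surely. Moreover, there are deterministic $s_T$, bounded away from $0$ and $\infty$ for large $T$, such that $\check s_T/s_T\to1$ in probability and
$$\frac{\sqrt T(\check\phi_T-\phi)}{\check s_T}\stackrel{L}{\longrightarrow}N(0,1).$$
\end{theorem}

The time averages of $(V_t)_t$ are not required to converge.

\begin{proof}
\emph{Step 1: the deterministic criterion.} Put $d=\phi-b$, and let $\mu_T$ be the empirical distribution of $V_1,\dots,V_T$. The residual $e_t(b)=\xi_{t+1}+dY_t$ is gaussian with variance $\sigma^2+2\rho\sigma dV_t+d^2V_t^2$. Hence
$$k_T(b):=\av{\E e_t(b)^4}-3\av{\E e_t(b)^2}^2=3d^2R_T(b),\qquad R_T(b)=\Var_{\mu_T}(dV^2+2\rho\sigma V).$$
We claim that, for some $\kappa>0$ and all large $T$,
\begin{equation}\label{R}
R_T(b)\ge\kappa(1+d^2)\qquad\text{for all }|b|\ge1 .
\end{equation}
Otherwise $R_{T_n}(b_n)/(1+d_n^2)\to0$ for some $T_n\to\infty$ and $|b_n|\ge1$. We may assume that $\mu_{T_n}\to\mu$ and $(d_n,1)/\sqrt{1+d_n^2}\to(u,v)$. The non-constant polynomial $uV^2+2v\rho\sigma V$ is then constant on the support of $\mu$, which thus has at most two points. The measure $\mu$ is $F$-invariant, and $\int(F(V)-V)^2d\mu>0$ by (P). So its support is a 2-cycle $\{V,V'\}$, and $u(V+V')=-2v\rho\sigma$. In particular $v\ne0$, and (\ref{two}) gives $d_n\to\phi+1/\phi$. Then $b_n\to-1/\phi$, which contradicts $|b_n|\ge1$.

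\emph{Step 2: consistency.} By Lemma \ref{cum}, the coefficients of the quartic $K_T-k_T$ tend to $0$ almost surely. By (\ref{R}),
$$K_T(b)-K_T(\phi)\ge3\kappa(d^2+d^4)-o(1)(1+d^4)$$
uniformly in $|b|\ge1$. So a minimizer eventually exists, and $\check\phi_T\to\phi$. Since $|\phi|>1$, eventually $K_T'(\check\phi_T)=0$. Moreover, for every sequence $b_T\to\phi$,
\begin{equation}\label{hess}
K_T''(b_T)-D_T\to0,\qquad D_T:=k_T''(\phi)=24\rho^2\sigma^2\Var_{\mu_T}(V)\ge6\kappa .
\end{equation}

\emph{Step 3: linearization.} We have $K_T'(\phi)=-4\av{\xi_{t+1}^3Y_t}+12\av{\xi_{t+1}^2}\av{\xi_{t+1}Y_t}$. Put $m_T=\rho\sigma\av{V_t}$. The last two averages differ from $\sigma^2$ and $m_T$ by $O_P(T^{-1/2})$. Therefore
\begin{equation}\label{lin}
K_T'(\phi)=-4\av{W_t}+O_P(T^{-1}),\qquad W_t=(\xi_{t+1}^3-3\sigma^2\xi_{t+1})Y_t-3m_T(\xi_{t+1}^2-\sigma^2).
\end{equation}
Each $W_t$ has mean zero, and $\Sigma_T^2=T^{-1}\Var\sum_{t\le T}W_t$ is bounded by Lemma \ref{cum}.

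\emph{Step 4: $\Sigma_T$ is bounded below.} Define
$$Y_1^*=\frac{Y_1}{V_1^2}-\frac{a_1Z_2}{\omega},\qquad Y_s^*=\frac{Z_s-a_sZ_{s+1}}{\omega}\quad(s\ge2),\qquad\eta_j=-\sum_{s=1}^j\phi^{s-j-1}Y_s^* .$$
By (\ref{reg}), $\E[Y_tY_s^*]=\delta_{ts}$. Hence $\E[Y_t\eta_j]=-\phi^{t-j-1}1_{\{t\le j\}}$ and $\E[\xi_{t+1}\eta_j]=\delta_{tj}$. The $Y_s^*$ are 1-dependent with bounded variances, and $|\phi|>1$, so $|\E[\eta_i\eta_j]|\le C|\phi|^{-|i-j|}$.

Let $S_j=\eta_j^4-6\E[\eta_j^2]\eta_j^2+3\E[\eta_j^2]^2$. This variable is orthogonal to all polynomials of degree at most three in the process. It satisfies $\E[X_1X_2X_3X_4S_j]=24\prod_i\E[X_i\eta_j]$ for linear $X_i$. Consequently
$$\E[W_tS_j]=-\frac{24}{\phi}\,\delta_{tj},\qquad\Var\sum_{j\le T}S_j=24\sum_{i,j\le T}\E[\eta_i\eta_j]^4\le C'T .$$
The Cauchy--Schwarz inequality gives $\Sigma_T^2\ge24^2/(\phi^2C')$.

\emph{Step 5: normality.} By Step 4 and Lemma \ref{cum}, the $k$-th cumulant of $\sqrt T\av{W_t}/\Sigma_T$ is $O(T^{1-k/2})$ for $k\ge3$. This variable is standardized, so it converges in law to $N(0,1)$. Apply the mean value theorem to $K_T'$ between $\phi$ and $\check\phi_T$. By (\ref{hess}) and (\ref{lin}), $\sqrt T(\check\phi_T-\phi)/s_T$ has the same limit, where $s_T=4\Sigma_T/D_T$.

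The errors $\check\phi_T-\phi$, $\check\sigma^2-\sigma^2$ and $\check m-m_T$ are thus $O_P(T^{-1/2})$. So $\check W_t-W_t$ is a polynomial in $(Y_t,Y_{t+1})$ of degree at most four, whose coefficients do not depend on $t$ and are $O_P(T^{-1/2})$. Replacing $\check W$ by $W$ in $T^{-1}\sum_{|s-t|\le T^{1/4}}\check W_s\check W_t$ therefore costs $O_P(T^{-1/4})$. By Lemma \ref{cum}, applied to each of the $O(T^{1/4})$ lags, replacing the result by its mean has the same cost. That mean is $\Sigma_T^2+o(1)$, because the covariances decay geometrically. With (\ref{hess}), this gives $\check s_T/s_T\to1$.
\end{proof}

The other two coefficients are recovered at the same rate. For $\sigma$ we use $\check\sigma$. For $\rho$ we use its known sign, opposite to that of $\phi$, and the identity $\E[\xi_{t+1}^2Y_t^2]=(1+2\rho^2)\sigma^2V_t^2$.

To include unbounded variances, let $\phi_T^*=Y_{T+1}/Y_T$ if $|Y_T|>T^{1/4}$, and $\phi_T^*=\check\phi_T$ otherwise. Let $\mathcal O_1$ be the part of $\mathcal O$ where $g^2(0)\ge-p$. It lies in $\{\sqrt2<|\phi|<2\}$.

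\begin{theorem}\label{dich}
With respect to Lebesgue measure on $\Theta$:
\begin{itemize}
\item[(i)] $\phi_T^*$ is consistent at almost every $\theta$ for which $V_t$ has no finite limit;
\item[(ii)] every estimator of $\phi$ is inconsistent at almost every $\theta$ for which $V_t$ has a finite limit.
\end{itemize}
With respect to Lebesgue measure on the slice $V_0=0$, statement (ii) holds, and (i) holds outside $\mathcal O_1$.
\end{theorem}

\begin{proof}
(i) By Propositions \ref{phase} and \ref{pers} and Fubini's theorem, almost every such $\theta$ satisfies either (P) or $V_t\to\infty$. The same is true on the slice $V_0=0$ outside $\mathcal O_1$. Under (P), $\phi_T^*=\check\phi_T$ with probability tending to one. If $V_t\to\infty$, then eventually $V_T\ge\sigma\sqrt T$. So, with probability tending to one, $\phi_T^*$ equals the consistent ratio $Y_{T+1}/Y_T$.

(ii) Fix $V_0$. Let $B$ be the Borel set of $(\phi,\rho,\sigma)$ at which $V_t$ converges and a given estimator is consistent. On $B$, formula (\ref{Psi}) without primes expresses $(\phi,\rho,\sigma)$ as a smooth function of $(\phi,\bar\tau,\omega)$. It is thus enough to show that the triples $(\phi,\bar\tau,\omega)$ arising from $B$ form a null set, and we may discard those with $|\phi\bar\tau|=1$.

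Since $F'(\bar V)=\phi\bar\tau$, for the remaining triples $V_t$ converges geometrically or is eventually constant. By Theorem \ref{ident}, the estimator then converges to $\phi$ in $Q_{\bar\tau,\omega}$-probability. Each pair $(\bar\tau,\omega)$ therefore occurs with at most one $\phi$, and Fubini's theorem concludes the proof.
\end{proof}

\section{Concluding remarks}\label{sec5}

A constant correlation between the state and the next innovation can stabilize an explosive root, and a strong one can make the variance periodic or chaotic. Among stable DIG-AR(1) processes, these oscillating ones are, up to null sets, the only ones whose autoregressive parameter can be estimated. Under (P), the estimator (\ref{est}) does so at rate $\sqrt T$, with a feasible standard error.

One case is left open. For $V_0=0$ and almost every $(\phi,\rho)\in\mathcal O_1$, Theorem \ref{ident} shows that $\phi$ is identified, but we have not proved (P). One would have to exclude, for almost every parameter, that this particular orbit spends nearly all its time close to the repelling fixed point. Such behavior does occur at exceptional parameters of unimodal families (Hofbauer and Keller, 1990).

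\begin{thebibliography}{99}\small
\bibitem{} Avila, A., Lyubich, M., de Melo, W. (2003). Regular or stochastic dynamics in real analytic families of unimodal maps. \emph{Invent. Math.} 154.
\bibitem{} Avila, A., Moreira, C.G. (2003). Statistical properties of unimodal maps: smooth families with negative Schwarzian derivative. \emph{Ast\'erisque} 286; arXiv:math/0105221.
\bibitem{} Braslavsky, J.H., Middleton, R.H., Freudenberg, J.S. (2007). Feedback stabilization over signal-to-noise ratio constrained channels. \emph{IEEE Trans. Automat. Control} 52.
\bibitem{} Cherubini, U., Gobbi, F., Mulinacci, S. (2016). \emph{Convolution Copula Econometrics}. Springer.
\bibitem{} Cherubini, U., Mulinacci, S., Romagnoli, S. (2011). A copula-based model of speculative price dynamics in discrete time. \emph{J. Multivariate Anal.} 102.
\bibitem{} Coppel, W.A. (1955). The solution of equations by iteration. \emph{Proc. Cambridge Philos. Soc.} 51.
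\bibitem{} de Melo, W., van Strien, S. (1993). \emph{One-Dimensional Dynamics}. Springer.
\bibitem{} Gao, B., Shen, W. (2014). Summability implies Collet--Eckmann almost surely. \emph{Ergodic Theory Dynam. Systems} 34; arXiv:1111.3720.
\bibitem{} Gobbi, F., Mulinacci, S. (2017). Gaussian autoregressive process with dependent innovations. Some asymptotic results. arXiv:1704.03262.
\bibitem{} Gobbi, F., Mulinacci, S. (2020). Mixing and moments properties of a non-stationary copula-based Markov process. \emph{Comm. Statist. Theory Methods} 49.
\bibitem{} Hofbauer, F., Keller, G. (1990). Quadratic maps without asymptotic measure. \emph{Comm. Math. Phys.} 127.
\bibitem{} Ibragimov, I.A., Rozanov, Y.A. (1978). \emph{Gaussian Random Processes}. Springer.
\bibitem{} Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem{} Klein, R., Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. \emph{J. Econometrics} 154.
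\bibitem{} Lewis, D.J. (2021). Identifying shocks via time-varying volatility. \emph{Rev. Econ. Stud.} 88.
\bibitem{} Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Rev. Econ. Stat.} 85.
\bibitem{} Shalvi, O., Weinstein, E. (1990). New criteria for blind deconvolution of nonminimum phase systems (channels). \emph{IEEE Trans. Inform. Theory} 36.
\bibitem{} Singer, D. (1978). Stable orbits and bifurcation of maps of the interval. \emph{SIAM J. Appl. Math.} 35.
\end{thebibliography}

\end{document}
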